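# An elementary proof of Jourani's theorem on compactly epi-Lipschitzian constraint sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $g$ be strongly compactly Lipschitzian at $\bar x$, and let $A$ and $B$ be closed sets that are compactly epi-Lipschitzian at $g(\bar x)$ and $\bar x$. Under a qualification condition on approximate subdifferentials, Jourani proved that $B\cap g^{-1}(A)$ is compactly epi-Lipschitzian at $\bar x$ and estimated its normal cone. We give a short proof starting from the definitions. Both conclusions follow from one error bound, in which feasibility is restored along a fixed finite-dimensional subspace. The tools are finite-dimensional minimization and the theorems of Hahn–Banach and Banach–Alaoglu. The spaces need not be complete.

## 1. Introduction

In 1985, Borwein and Strojwas [2] enlarged Rockafellar's class of epi-Lipschitzian sets [16] by allowing a compact set of directions in place of a single one. A subset $S$ of a normed space $X$ is *compactly epi-Lipschitzian* (CEL) at $\bar x\in S$ when
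$$
S\cap V+t\gamma B_X\subset S-tH\qquad\text{for all } t\in\,]0,\gamma[ \tag{1}
$$
for some $\gamma>0$, some neighbourhood $V$ of $\bar x$ and some compact set $H$.

This property can be lost under intersection. Jourani [10, Theorem 4.1] showed that, in Banach spaces, it passes from closed sets $A$ and $B$ to
$$
C=\{x\in B: g(x)\in A\},
$$
provided that $g$ is strongly compactly Lipschitzian and a qualification condition holds at $\bar x$. He also gave an upper estimate for the approximate normal cone to $C$. Mordukhovich and Wang [15] obtained related results for sequential normal compactness in Asplund spaces. For a later account of sublevel representations of epi-Lipschitzian and CEL sets, see [11].

The proof in [10], which adapts an argument of Ioffe [9], is the only one known to us. Ekeland's principle first produces a minimization problem over $C$. A metric regularity theorem [13] removes the constraint, and sum and chain rules [8,12] supply multipliers. Results on weak-star locally compact cones [13,14] then show that their limit is nonzero. It is natural to ask how much of this theory is needed.

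We show that one can dispense with it by working at points *outside* $C$. Away from a CEL set, the distance to the set decreases at a fixed rate along one of finitely many directions. Multipliers obtained at infeasible points therefore cannot vanish in the limit. Under Jourani's hypotheses, this gives a finite-dimensional subspace $L_0$ and $a>0$ such that
$$
d\bigl(x,\,C\cap(x+L_0)\bigr)\le a\,[\,d(g(x),A)+d(x,B)\,]\qquad\text{for }x\text{ near }\bar x .
$$
Balls of $L_0$ are compact, so the CEL property is immediate. The normal cone estimate follows from the same bound and the same multiplier lemma. No variational principle, regularity theorem, calculus theorem or dual characterization of CEL sets is assumed.

Several ingredients come from earlier work. Indexing by finite-dimensional subspaces is Ioffe's method [7–9]. The use of the compact set in (1) to control weak-star limits goes back to Loewen [14] and Jourani and Thibault [13]. Bivas, Krastanov and Ribarska [1] use CEL sets in a primal transversality argument, under a hypothesis on Clarke tangent cones. Our Lemma 5.1 is a case of the chain rule of [12] with a nontriviality statement added, and we prove it by the classical penalty method of the finite-dimensional theory (cf. [6]). The passage to the error bound is the usual slope argument (see [4, Section 5]), in which a direct minimization replaces Ekeland's principle, as in [5]. The final step is a form of Clarke's exact penalization [3]. Our contribution is to prove the bound along $L_0$ first and directly, and to deduce the theorem from it.

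## 2. Approximate subdifferentials and preliminaries

All spaces are real normed spaces. We write $B_X$ for the closed unit ball of $X$ and $\mathcal F(X)$ for the family of its finite-dimensional subspaces. The distance function and the indicator function of a set $S$ are $d(\cdot,S)$ and $\iota_S$, and $f_S=f+\iota_S$.

At a point $x$ where $f$ is finite, put
$$
d^-f(x;h)=\liminf_{u\to h,\ t\downarrow0}\frac{f(x+tu)-f(x)}{t},
$$
$$
\partial^-_\varepsilon f(x)=\{x^*\in X^*:\langle x^*,h\rangle\le d^-f(x;h)+\varepsilon\|h\|\ \text{ for all }h\}.
$$
Ioffe's approximate subdifferential and normal cone [7,8,10] are
$$
\partial_Af(\bar x)=\bigcap_{L\in\mathcal F(X)}\ \limsup_{\substack{x\to\bar x,\ f(x)\to f(\bar x)\\ \varepsilon\downarrow0}}\partial_\varepsilon^-f_{x+L}(x),
\qquad N_A(S,\bar x)=\partial_A\iota_S(\bar x),
$$
where the upper limit consists of the weak-star limits of nets.

We first restate this definition without nets. For $L\in\mathcal F(X)$ and $\varepsilon>0$, write $x^*\in\partial_{L,\varepsilon}f(x)$ if $f(x)$ is finite and
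$$
\langle x^*,u\rangle\le f(x+u)-f(x)+\varepsilon\|u\|\qquad\text{for all sufficiently small }u\in L. \tag{2}
$$

**Proposition 2.1.** *Let $f$ be continuous near $\bar x$, or the indicator function of a set containing $\bar x$. Then $x^*\in\partial_Af(\bar x)$ if and only if, for all $L\in\mathcal F(X)$ and $\varepsilon>0$, there is $x$ with $\|x-\bar x\|<\varepsilon$ and $x^*\in\partial_{L,\varepsilon}f(x)$.*

**Proof.** For such $f$, the condition $f(x)\to f(\bar x)$ is automatic on the domain of $f$. Moreover,
$$
\partial_{L,\varepsilon}f(x)\subset\partial^-_\varepsilon f_{x+L}(x)\subset\partial_{L,2\varepsilon}f(x).
$$
The first inclusion is clear. For the second, if $u_n\to0$ in $L$ violates (2) with $2\varepsilon$, then a cluster point $h$ of $u_n/\|u_n\|$ satisfies $d^-f_{x+L}(x;h)\le\langle x^*,h\rangle-2\varepsilon$. Sufficiency now follows by taking a constant net of functionals. Necessity follows because a weak-star convergent net converges uniformly on $B_L$. $\square$

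The set $\partial_{L,\varepsilon}f(x)$ shrinks as $L$ grows and $\varepsilon$ decreases, so only large $L$ and small $\varepsilon$ need to be tested. It is also immediate that $\partial_A0=\{0\}$, that $\partial_A(\lambda f)=\lambda\partial_Af$ for $\lambda>0$, and that $\partial_A(f+v^*)=\partial_Af+v^*$ for $v^*\in X^*$.

The next fact is due to Ioffe [8]. It is needed only to put the final inclusion in the form stated in [10].

**Proposition 2.2.** *If $S$ is closed, $\bar x\in S$ and $\lambda>0$, then $\lambda\,\partial_Ad(\bar x,S)\subset N_A(S,\bar x)$.*

**Proof.** Since $\lambda\iota_S=\iota_S$, we may take $\lambda=1$. Let $x^*\in\partial_Ad(\bar x,S)$ and fix $L$ and $\varepsilon<1$. Choose $x$ with $\|x-\bar x\|<\varepsilon$ and $\eta\in\,]0,\varepsilon[$ such that (2) holds for $f=d(\cdot,S)$ on $\eta B_L$. Take $s\in S$ with $\|x-s\|<d(x,S)+\varepsilon\eta$. For $u$ in the compact set $\eta B_L\cap(S-s)$ we have $d(x+u,S)\le\|x-s\|$, and hence
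$$
\langle x^*,u\rangle-2\varepsilon\|u\|<\varepsilon(\eta-\|u\|).
$$
The left side vanishes at $0$, so a point $u_0$ maximizing it on this set satisfies $\|u_0\|<\eta$. Thus $x^*\in\partial_{L,2\varepsilon}\iota_S(s+u_0)$, and $\|s+u_0-\bar x\|<4\varepsilon$. $\square$

**Definition 2.1** (see [10,13]). A mapping $g:X\to Y$ is *strongly compactly Lipschitzian* (s.c.L.) at $\bar x$ if, for some $\alpha>0$,
$$
t^{-1}[g(x+th)-g(x)]\in R(h)+\|h\|\,\omega(x,th)B_Y
$$
whenever $x\in\bar x+\alpha B_X$, $h\in\alpha B_X$ and $0<t<\alpha$. Here $R$ is an upper semicontinuous multifunction from $X$ to $Y$ with compact values and $R(0)=\{0\}$, and $0\le\omega(x,u)\to0$ as $(x,u)\to(\bar x,0)$.

**Proposition 2.3.** *Let $g$ be s.c.L. at $\bar x$. Then $g$ is Lipschitzian near $\bar x$. For each $L\in\mathcal F(X)$ and $\varepsilon>0$, there are a finite set $E\subset Y$ and $\delta>0$ such that*
$$
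g(x+u)-g(x)\in\|u\|\,(E+\varepsilon B_Y)\qquad\text{if }\|x-\bar x\|<\delta,\ u\in L,\ \|u\|<\delta. \tag{3}
$$

**Proof.** Decrease $\alpha$ so that $R(\alpha B_X)\subset B_Y$. For small $u\ne0$, the choice $h=\alpha u/\|u\|$, $t=\|u\|/\alpha$ gives
$$
g(x+u)-g(x)\in\|u\|\bigl(\alpha^{-1}R(h)+\omega(x,u)B_Y\bigr).
$$
This proves the Lipschitz property. The set $\alpha^{-1}R(\alpha B_L)$ is compact, since $B_L$ is compact and $R$ is upper semicontinuous with compact values. Let $E$ be a finite $\varepsilon/2$-net of this set, and choose $\delta<\min(\alpha,\alpha^2)$ so that $\omega\le\varepsilon/2$ in the range of (3). $\square$

## 3. A descent property of CEL sets

The CEL hypotheses will enter only through the following lemma.

**Lemma 3.1.** *Let $S\subset Z$ be closed and CEL at $\bar z$. There are a finite set $T\subset Z$ and $c>0$ such that, for each $z\notin S$ near $\bar z$,*
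$$
\min_{h\in T}d(z+th,S)\le d(z,S)-ct\qquad\text{for all sufficiently small }t>0 .
$$

**Proof.** Take $\gamma,V,H$ as in (1). Put $c=\gamma/3$ and let $T$ be a finite $c$-net of $H$. Suppose that $0<t<\gamma$ and $t\gamma\le d(z,S)$, and choose $s\in S$ with $\|z-s\|\le d(z,S)+ct$. Then $\|s-\bar z\|\le3\|z-\bar z\|$, so $s\in V$ when $z$ is near $\bar z$.

We push $s$ towards $z$. With $b=(z-s)/\|z-s\|$, relation (1) gives $h'\in H$ such that $s+t\gamma b+th'\in S$. If $h\in T$ and $\|h-h'\|\le c$, then
$$
d(z+th,S)\le\|z-s-t\gamma b\|+ct=\|z-s\|-2ct\le d(z,S)-ct.\qquad\square
$$

## 4. Main results

Let $g:X\to Y$, let $A\subset Y$ and $B\subset X$ be closed, and let $\bar x\in C=B\cap g^{-1}(A)$.

**Theorem 4.1.** *Assume that $g$ is s.c.L. at $\bar x$, that $A$ is CEL at $g(\bar x)$, that $B$ is CEL at $\bar x$, and that*
$$
\bigl[\,y^*\in\partial_Ad(g(\bar x),A),\quad 0\in\partial_A(y^*\circ g)(\bar x)+\partial_Ad(\bar x,B)\,\bigr]\ \Longrightarrow\ y^*=0. \tag{Q}
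$$
*Then the following assertions hold.*

(i) *There are $L_0\in\mathcal F(X)$ and $a,r>0$ such that, whenever $\|x-\bar x\|<r$, some $l\in L_0$ satisfies*
$$
x+l\in C,\qquad\|l\|\le a\,[\,d(g(x),A)+d(x,B)\,].
$$

(ii) *The set $C$ is CEL at $\bar x$.*

(iii) *One has*
$$
N_A(C,\bar x)\subset\bigcup_{y^*\in N_A(A,g(\bar x))}\partial_A(y^*\circ g)(\bar x)+N_A(B,\bar x).
$$

**Remark 1.** Theorem 4.1 of [10] is phrased as an alternative. Its case (b) is (Q), and its case (a) is the negation of (Q). Assertions (ii) and (iii) are therefore the whole of that theorem, here without completeness of $X$ or $Y$.

**Remark 2.** In Banach spaces, (i) can also be recovered after the fact from the regularity theorem of [13] and the proof in [10], which yields a finite-dimensional set $H$ in (1). We argue in the opposite direction.

Taking $g$ to be the identity gives the intersection theorem [10, Theorem 4.2].

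**Corollary 4.1.** *Let $A,B\subset X$ be closed and CEL at $\bar x\in A\cap B$, with $\partial_Ad(\bar x,A)\cap(-\partial_Ad(\bar x,B))=\{0\}$. Then $A\cap B$ is CEL at $\bar x$, and $N_A(A\cap B,\bar x)\subset N_A(A,\bar x)+N_A(B,\bar x)$.*

## 5. Proof of Theorem 4.1

Give $Z=Y\times X$ the sum norm, and set
$$
G(x)=(g(x),x),\qquad \bar z=G(\bar x),\qquad S=A\times B,\qquad\rho=d(\cdot,S),\qquad\varphi=\rho\circ G.
$$
Thus $\varphi(x)=d(g(x),A)+d(x,B)$ and $C=\varphi^{-1}(0)$.

The mapping $G$ is s.c.L. at $\bar x$, with multifunction $h\mapsto R(h)\times\{h\}$. Let $k\ge1$ be a Lipschitz constant of $G$, and hence of $\varphi$, on a neighbourhood $U$ of $\bar x$. The set $S$ is CEL at $\bar z$: use the product of the two compact sets and the smaller of the two constants $\gamma$. Let $T$ and $c$ be given by Lemma 3.1 for $S$.

One multiplier lemma serves for both (i) and (iii).

**Lemma 5.1.** *Let $D\subset X$ and $x^*\in X^*$. Suppose that, for all $L\in\mathcal F(X)$ and $\varepsilon>0$, there is $x\in D$ with $\|x-\bar x\|<\varepsilon$ and $x^*\in\partial_{L,\varepsilon}\varphi(x)$. Then there are $y^*\in\partial_Ad(g(\bar x),A)$ and $v^*\in\partial_Ad(\bar x,B)$ such that*
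$$
x^*\in\partial_A(y^*\circ g)(\bar x)+v^*.
$$
*If $D\cap C=\emptyset$, they can be chosen with $(y^*,v^*)\ne(0,0)$.*

**Proof.** *Step 1: approximate multipliers.* Fix a triple $i=(L,M,\varepsilon)$ with $L\in\mathcal F(X)$, $T\subset M\in\mathcal F(Z)$ and $\varepsilon>0$. Take $E$ and $\delta$ as in (3) for $G$, with $\delta\le\varepsilon$ and $\bar x+\delta B_X\subset U$. On the finite-dimensional space $P=M+\operatorname{span}E$, choose a Euclidean norm $|\cdot|\ge\|\cdot\|$.

By hypothesis, there are $x_0\in D$ and a closed ball $K$ of $x_0+L$, centred at $x_0$ and contained in $\{\|x-\bar x\|<\delta\}$, on which
$$
\langle x^*,x-x_0\rangle\le\varphi(x)-\varphi(x_0)+\varepsilon\|x-x_0\|.
$$
For $n\ge1$, consider on $K\times P$ the continuous function
$$
\Phi_n(x,w)=\rho(G(x)-w)+n|w|^2-\langle x^*,x-x_0\rangle+2\varepsilon\|x-x_0\|.
$$
Since $\rho$ is $1$-Lipschitzian,
$$
\Phi_n(x,w)-\Phi_n(x_0,0)\ge\varepsilon\|x-x_0\|+n|w|^2-|w|.
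$$
Hence $\Phi_n$ has a minimizer $(x_i,w_i)$, and it satisfies $|w_i|\le1/n$ and $\varepsilon\|x_i-x_0\|\le1/n$. Put $z_i=G(x_i)-w_i$. Fix $n>1/\varepsilon$ so large that $x_i$ is interior to $K$ in $x_0+L$ and, if $x_0\notin C$, that $z_i\notin S$. The latter is possible because $S$ is closed and $z_i\to G(x_0)$ as $n\to\infty$.

Let $\zeta$ be the derivative of $n|\cdot|^2$ at $w_i$, a linear functional on $P$. Write $\Delta_i(u)=G(x_i+u)-G(x_i)$. Comparing $(x_i,w_i)$ with $(x_i+u,w_i+w)$ gives, for small $u\in L$ and all $w\in P$,
$$
\langle x^*,u\rangle\le\rho(z_i+\Delta_i(u)-w)-\rho(z_i)+\zeta(w)+n|w|^2+2\varepsilon\|u\|. \tag{4}
$$

First take $u=0$ and replace $w$ by $-w$. This gives
$$
\zeta(w)\le\rho(z_i+w)-\rho(z_i)+n|w|^2 .
$$
Scaling $w$ to zero shows that $\zeta\le\|\cdot\|$ on $P$. By the Hahn–Banach theorem, $\zeta$ extends to some $z_i^*\in B_{Z^*}$, and the same inequality yields
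$$
z_i^*\in\partial_{M,\varepsilon}\rho(z_i). \tag{5}
$$

Next, for small $u\in L$, use (3) to choose $w\in\|u\|E$ with $\|\Delta_i(u)-w\|\le\varepsilon\|u\|$. In (4), the difference of the values of $\rho$ is then at most $\varepsilon\|u\|$. Also $\zeta(w)\le\langle z_i^*,\Delta_i(u)\rangle+\varepsilon\|u\|$ and $n|w|^2=O(\|u\|^2)$. Therefore
$$
x^*\in\partial_{L,5\varepsilon}(z_i^*\circ G)(x_i). \tag{6}
$$

*Step 2: passage to the limit.* Direct the triples $i=(L_i,M_i,\varepsilon_i)$ by letting the subspaces increase and $\varepsilon_i$ decrease. Then $x_i\to\bar x$ and $z_i\to\bar z$. By the Banach–Alaoglu theorem, a subnet of $(z_i^*)$ converges weak-star to some $z^*=(y^*,v^*)$.

Fix a triple $(L,M,\varepsilon)$, with its $E$ and $\delta$. Far enough along the subnet, $i$ lies beyond this triple, $\|x_i-\bar x\|<\delta$, and $|\langle z_i^*-z^*,\cdot\rangle|\le\varepsilon$ on $E\cup B_M$. Since $\|z_i^*-z^*\|\le2$, relation (3) gives $|\langle z_i^*-z^*,\Delta_i(u)\rangle|\le3\varepsilon\|u\|$ for small $u\in L$. So (5) and (6) imply
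$$
z^*\in\partial_{M,2\varepsilon}\rho(z_i),\qquad x^*\in\partial_{L,8\varepsilon}(z^*\circ G)(x_i).
$$
By Proposition 2.1, $z^*\in\partial_A\rho(\bar z)$ and
$$
x^*\in\partial_A(z^*\circ G)(\bar x)=\partial_A(y^*\circ g)(\bar x)+v^*.
$$
As $\rho(y,x)=d(y,A)+d(x,B)$, testing on subspaces of each factor gives $y^*\in\partial_Ad(g(\bar x),A)$ and $v^*\in\partial_Ad(\bar x,B)$.

Finally, suppose that $D\cap C=\emptyset$, so that $z_i\notin S$. Since $T\subset M_i$, Lemma 3.1 and (5) show that eventually
$$
\min_{h\in T}\langle z_i^*,h\rangle\le-c+\varepsilon_i\max_{h\in T}\|h\|.
$$
The set $T$ is finite, so $\min_{h\in T}\langle z^*,h\rangle\le-c$. Hence $z^*\neq0$. $\square$

**Proof of Theorem 4.1.** (i) There are $L_0\in\mathcal F(X)$ and $\varepsilon_0>0$ such that
$$
\|x-\bar x\|<\varepsilon_0\ \text{ and }\ 0\in\partial_{L_0,\varepsilon_0}\varphi(x)\quad\Longrightarrow\quad x\in C. \tag{7}
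$$
Otherwise Lemma 5.1 applies with $x^*=0$ and $D=X\setminus C$, and gives a nonzero pair $(y^*,v^*)$ with $0\in\partial_A(y^*\circ g)(\bar x)+v^*$. Condition (Q) forces $y^*=0$, and then $v^*=0$, a contradiction.

Decrease $\varepsilon_0$ so that $\varepsilon_0\le1$ and $\bar x+\varepsilon_0B_X\subset U$. Put $a=1/\varepsilon_0$ and $r=\varepsilon_0^2/(2k)$. Given $x$ with $\|x-\bar x\|<r$, let $l$ minimize
$$
\varphi(x+l)+\varepsilon_0\|l\|
$$
on the compact ball $(\varepsilon_0/2)B_{L_0}$. Comparison with $0$ gives $\varepsilon_0\|l\|\le\varphi(x)<\varepsilon_0^2/2$. Thus $\|l\|\le a\varphi(x)$ and $l$ is interior to the ball, so $0\in\partial_{L_0,\varepsilon_0}\varphi(x+l)$. By (7), $x+l\in C$.

(ii) Put $\gamma=r/2$ and $H=ak\gamma B_{L_0}$, a compact set. Let $x\in C$ with $\|x-\bar x\|<\gamma$, and let $b\in B_X$ and $0<t<\gamma$. Then $\varphi(x+t\gamma b)\le kt\gamma$, so (i) gives $x+t\gamma b\in C-tH$.

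(iii) Let $x^*\in N_A(C,\bar x)$ and put $\lambda=a(1+\|x^*\|)$. Fix $L\in\mathcal F(X)$ containing $L_0$, and $\varepsilon\in\,]0,r[$. Choose $x\in C$ with $\|x-\bar x\|<\varepsilon$ and $x^*\in\partial_{L,\varepsilon}\iota_C(x)$. For small $u\in L$, assertion (i) gives $l\in L_0$ with
$$
x+u+l\in C,\qquad\|l\|\le a\varphi(x+u)\le ak\|u\|.
$$
Then $u+l$ is a small vector of $L$, so $\langle x^*,u+l\rangle\le\varepsilon\|u+l\|$. Consequently
$$
\langle x^*,u\rangle\le(\varepsilon+\|x^*\|)\|l\|+\varepsilon\|u\|\le\lambda\varphi(x+u)+\varepsilon\|u\|.
$$
Since $\varphi(x)=0$, this says that $x^*\in\partial_{L,\varepsilon}(\lambda\varphi)(x)$. Hence $x^*/\lambda\in\partial_A\varphi(\bar x)$. Lemma 5.1, applied to $x^*/\lambda$ with $D=X$, gives $y^*\in\partial_Ad(g(\bar x),A)$ and $v^*\in\partial_Ad(\bar x,B)$ such that
$$
x^*\in\partial_A(\lambda y^*\circ g)(\bar x)+\lambda v^*.
$$
By Proposition 2.2, $\lambda y^*\in N_A(A,g(\bar x))$ and $\lambda v^*\in N_A(B,\bar x)$. $\square$
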